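\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite,algorithm,algpseudocode}
\newtheorem{mythm}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mycor}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{myexm}{Example}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}

\title{Adaptive Min-Max MPC for Nearly Periodic Linear Systems Without a Common Gain, with Order-Optimal Convergence Under Norm-Bounded Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies constrained regulation of an unknown linear time-varying (LTV) system with $n$ measured states and $m$ inputs. The system matrices, and their variations over each time lag, lie in known compact convex sets. Xie, Berberich and Allg\"ower proved recursive feasibility, exponential stability and constraint satisfaction for an adaptive min-max model predictive control (MPC) scheme, provided that one gain quadratically stabilizes the whole prior set. We obtain these guarantees without such a gain, from the first time at which a second-order cone program is feasible, as it always is near the origin. We require instead that the variation over one lag, of any length, be below an explicit multiple of a squared stabilizability margin. If the variation bounds have infimum zero, as for almost periodic dynamics, the scheme can be made locally exponentially stabilizing if and only if some deterministic causal controller is. We also compare its guaranteed rate, in the range below one, with the best rate of all such controllers. For a norm-ball prior and Lipschitz variation, the two differ by a factor of at most $6n(n+m)$. For arbitrary norm bounds $L_i$, under a uniform $\nu$-step controllability condition, both are of order $(\inf_iL_i)^{1/\nu}$. Sufficiently small process noise is covered as well. The scheme requires Steiner points of convex sets, and its transient bound can be large.
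\end{abstract}
\begin{IEEEkeywords}
Adaptive control, data-driven control, time-varying systems, predictive control, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}
Online data can serve a controller in two ways. They can make stabilization possible where prior knowledge is insufficient, and they can speed up convergence. For linear time-varying (LTV) systems, both benefits are hard to certify, since old measurements lose their value and a converging trajectory provides little excitation. Hard constraints add the difficulty that a model update may destroy feasibility.

Min-max model predictive control (MPC) treats uncertainty by minimizing a bound on the worst-case cost \cite{kothare}. Xie, Berberich and Allg\"ower \cite{xie} recently developed an adaptive version for LTV systems, based on a prior set, bounds on the variation over each time lag, and input-state data. Their main result \cite[Theorem~3]{xie} establishes recursive feasibility, exponential stability and constraint satisfaction if an initial semidefinite program (SDP) is feasible. This SDP asks for one gain that quadratically stabilizes the entire prior set, and the resulting decay estimate is the one that this gain already provides. For an infeasible initial SDP, \cite[Remark~11]{xie} suggests collecting data first, but gives no guarantee.

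Set-membership adaptive MPC for drifting parameters was studied earlier in \cite{tanaskovic,lorenzen}, for stable plants or with a common gain. The scheme in \cite{dey} replaces the common gain by a Lyapunov compatibility condition on consecutive estimates. Certainty-equivalent MPC \cite{koehler} admits time-varying parameters, with soft state constraints and, for unstable plants, small uncertainty.

Without constraints, it is classical that adaptive controllers tolerate sufficiently slow drift \cite{kreisselmeier,shahab}; see \cite{liu,bartos} for recent designs and \cite{abidi} for periodic parameters in structured plants. Closest to our method is \cite{yu}, which combines convex body chasing with linear quadratic control and bounds the state in terms of the total variation of the matrices. For constant matrices in a compact set, the optimal convergence rate is characterized in \cite{shakouri}. To our knowledge, there is no comparable rate result for general drifting plants, nor a guarantee under hard constraints for rapidly varying, almost periodic plants without a common gain.

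Let $q=n(n+m)$, and let $\epsilon_T$ bound the variation over lag $T$. We improve \cite[Theorem~3]{xie} as follows.
\begin{enumerate}[(i)]
\item We construct a scheme with the rate $\lambda=\rho(1+q\epsilon_T/r)$, where $r$ is a stabilizability margin of the individual models at rate $\rho$. If $\lambda<1$, feasibility at one time implies all three guarantees from then on, whatever inputs came before (Theorem~\ref{thm:main}). With the controller of \cite{xie} as a backup, every case of \cite[Theorem~3]{xie} remains covered (Corollary~\ref{cor:backup}).
\item A positive margin $r_a$ of the admissible plants is necessary for exponential stabilization, and $21q\epsilon_T<r_a^2$ for one lag $T$ is sufficient near the origin. If $\inf_T\epsilon_T=0$, this is an exact characterization (Theorem~\ref{thm:nec}).
\item For a norm-ball prior and Lipschitz variation, the infimum of $\lambda$ is at most $6q$ times the best rate of any deterministic causal controller. For arbitrary norm bounds on the variation and a uniform controllability condition, we find the exact order of the best rate (Theorem~\ref{thm:rate}).
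\end{enumerate}

Several tools are borrowed. The movement bound for the Steiner point is from \cite{bubeck}, and its version for general norms is from \cite{sellke}, building on \cite{yost}. It was used for model selection in control in \cite{ho,yu}. Exponential weights in the cost go back to \cite{anderson}. The new steps are to track a whole period in the maximum norm, which removes $T$ from the loss per step, to tighten the constraints by the mean width of the consistent set, and to prove lower bounds in terms of the same margin.

Section~\ref{sec:2} states the problem, and Section~\ref{sec:3} describes the use of data. Section~\ref{sec:4} presents the scheme and its guarantees, and Section~\ref{sec:5} compares it with arbitrary controllers. Noise is treated in Section~\ref{sec:6}. Sections~\ref{sec:7} and~\ref{sec:8} contain examples and conclusions.

\textbf{Notations:} We write $\mathbb{I}_{[a,b]}=\{a,\ldots,b\}$ and $\|x\|_P^2=x^\top Px$. Vectors carry the Euclidean norm and matrices the spectral norm. The closed unit ball of the space at hand is $\B$. For a sequence $\bz=(z_k)_{k\ge0}$ and $\rho>0$, let $\|\bz\|_\rho^2=\sum_k\rho^{-2k}\|z_k\|^2$. The index is omitted for $\rho=1$. The left shift $\Sh$ satisfies
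\begin{equation}\label{shift}
\|\Sh\bz\|_\rho^2=\rho^2\big(\|\bz\|_\rho^2-\|z_0\|^2\big).
\end{equation}

\section{Problem Setup}\label{sec:2}
The plant is
\begin{equation}\label{system}
x_{t+1}=A_tx_t+B_tu_t=\Theta_tz_t,
\end{equation}
with measured state $x_t\in\mathbb{R}^n$, input $u_t\in\mathbb{R}^m$, $z_t=(x_t,u_t)$ and unknown $\Theta_t=[A_t\ B_t]$. Let $E=[I\ 0]$, so that $Ez_t=x_t$, and let $q=n(n+m)\ge2$.

\begin{assum}\label{as1}
There is a known compact convex set $\Sigma_p$ with $\Theta_t\in\Sigma_p$ for all $t\ge0$.
\end{assum}
\begin{assum}\label{as2}
There are known compact convex sets $\Pi_i\ni0$ with $\Theta_{t-i}-\Theta_t\in\Pi_i$ for all $t\ge i\ge1$.
\end{assum}

A sequence is \emph{admissible} if it satisfies both assumptions. Left shifts of admissible sequences are admissible. We set $\epsilon_i=\max_{\Delta\in\Pi_i}\|\Delta\|$.

\begin{remark}
The matrix ellipsoids of \cite{xie} are a special case. The condition $0\in\Pi_i$ is no restriction, because the time averages of $\Theta_{t-i}-\Theta_t$ tend to zero. Lipschitz variation corresponds to $\Pi_i=\beta i\B$, and period $T$ to $\epsilon_T=0$. Finite sums of oscillations with known frequencies and bounded amplitudes admit bounds with $\inf_i\epsilon_i=0$, even if $\epsilon_1$ is large.
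\end{remark}

The stage cost is $\ell(u,x)=\|u\|_R^2+\|x\|_Q^2$ with $Q,R\succ0$. We work in coordinates in which $Q$ and $R$ are identity matrices, so that $\ell(u_t,x_t)=\|z_t\|^2$. All norms refer to these coordinates. The constraint is
\begin{equation}\label{constraint}
\|Cz_t\|\le1,\qquad C=[C_x\ C_u],
\end{equation}
and we write $c=\|C\|$.

A \emph{controller} is any family of deterministic maps $(x_0,\ldots,x_t)\mapsto u_t$. It is \emph{exponentially stabilizing with rate} $\sigma<1$ if, for some $M$, the bound $\|z_t\|\le M\sigma^t\|x_0\|$ holds for all admissible sequences and all $x_0$ in a neighborhood of the origin.

\section{Data-Driven Characterization over One Period}\label{sec:3}
In this section, we derive from the data a periodic model and a number that bounds the future changes of this model.

Fix a lag $T\ge1$. A \emph{model} is a tuple $\theta=(\theta(0),\ldots,\theta(T-1))$ of $n\times(n+m)$ matrices, extended by $\theta(k+T)=\theta(k)$. Models form a space of dimension $qT$ with the norm $\|\theta\|=\max_k\|\theta(k)\|$. Let $\K^\circ$ consist of the first $T$ entries of all admissible sequences. This set is convex, and it is compact by Tychonoff's theorem. Choose a compact convex set $\K$ with $\K^\circ\subseteq\K\subseteq(\Sigma_p)^T$, the $T$-fold product of $\Sigma_p$. For $T=1$, this means $\K=\Sigma_p$.

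Starting from $K_0=\K$, we use the set-membership update
\begin{subequations}\label{update}
\begin{align}
K_t^+&=\{\theta\in K_t:\ x_{t+1}=\theta(t)z_t\},\label{update1}\\
K_{t+1}&=\begin{cases}(K_t^++\epsilon_T\B)\cap\K,&T\text{ divides }t+1,\\K_t^+,&\text{otherwise.}\end{cases}
\end{align}
\end{subequations}
By induction, $K_t$ and $K_t^+$ contain the true block $(\Theta_{jT},\ldots,\Theta_{jT+T-1})$ with $j=\lfloor t/T\rfloor$. In particular, they are nonempty, compact and convex.

Let $\|\cdot\|_*$ be the dual norm, and let $g$ be a random vector in $\mathbb{R}^{qT}$ with density proportional to $e^{-\|g\|_*}$. For a nonempty compact convex set $K$ with support function $h_K(g)=\max_{\theta\in K}\langle g,\theta\rangle$, define the Steiner point and the scaled mean width by
\[
s(K)=\mathbb{E}\,\nabla h_K(g),\qquad W(K)=\mathbb{E}\,h_K(g).
\]
The next lemma is known \cite{bubeck,sellke}. We prove it to fix the normalization.

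\begin{mylem}\label{lem:steiner}
We have $s(K)\in K$ and $W(K)\ge0$. For $\epsilon\ge0$,
\[
s(K+\epsilon\B)=s(K),\qquad W(K+\epsilon\B)=W(K)+qT\epsilon.
\]
If $K'\subseteq K$, then $\|s(K)-s(K')\|\le W(K)-W(K')$.
\end{mylem}
\begin{proof}
For almost every $g$, the gradient $\nabla h_K(g)$ exists and is the maximizer in $K$. Hence $s(K)\in K$. Since $g$ is symmetric, $W(K)\ge0$ and $s(\B)=0$. The two identities follow from $h_{K+\epsilon\B}=h_K+\epsilon\|\cdot\|_*$, because $\|g\|_*$ has a gamma distribution with mean $qT$. Integration by parts gives $s(K)=\mathbb{E}[h_K(g)\nabla\|g\|_*]$. The last claim follows from $\nabla\|g\|_*\in\B$ and $h_K\ge h_{K'}$.
\end{proof}

The model and the remaining uncertainty at time $t$ are
\begin{equation}\label{estimate}
\hat\theta_t=s(K_t),\qquad w_t=W(K_t)+q\epsilon_T(t\bmod T).
\end{equation}
They satisfy $\hat\theta_t\in\K$ and $0\le w_t\le\bar w:=W(\K)+qT\epsilon_T$.

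\begin{mylem}\label{lem:est}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold, and let $e_t=w_t-w_{t+1}+q\epsilon_T$. Then, for arbitrary inputs,
\begin{equation}\label{est}
\|\hat\theta_{t+1}-\hat\theta_t\|\le e_t,\qquad
\|x_{t+1}-\hat\theta_t(t)z_t\|\le e_t\|z_t\|.
\end{equation}
\end{mylem}
\begin{proof}
Let $K'=K_t^++\epsilon_T\B$ if $T$ divides $t+1$, and $K'=K_t^+$ otherwise. In both cases, $K_{t+1}\subseteq K'$ and $s(K')=s(K_t^+)=:\theta^+$. By \eqref{estimate} and Lemma~\ref{lem:steiner},
\begin{align*}
e_t&=\big(W(K_t)-W(K_t^+)\big)+\big(W(K')-W(K_{t+1})\big)\\
&\ge\|\hat\theta_t-\theta^+\|+\|\theta^+-\hat\theta_{t+1}\|.
\end{align*}
This gives the first bound. The second follows from $x_{t+1}=\theta^+(t)z_t$.
\end{proof}

\begin{remark}
The long-run average of $e_t$ is $q\epsilon_T$. It depends neither on the size of $\Sigma_p$ nor on excitation. The dimension grows with $T$, but the set is inflated only once in $T$ steps, and the two effects cancel.
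\end{remark}

\section{Adaptive Min-Max MPC Scheme}\label{sec:4}
We first identify what is needed from the prior information. We then formulate the MPC problem and analyze the closed loop.

\subsection{Stabilizability Margin from Prior Information}
For a bounded matrix sequence $\theta=(\theta(k))_{k\ge0}$, a \emph{trajectory} is a sequence $\bz$ with $Ez_{k+1}=\theta(k)z_k$. For $\rho>0$, define an operator $\G$ between $\ell_2$ spaces by
\[
(\G\bz)_0=\rho Ez_0,\qquad(\G\bz)_{k+1}=\rho Ez_{k+1}-\theta(k)z_k.
\]
Its adjoint is $(\G^*\by)_k=\rho E^\top y_k-\theta(k)^\top y_{k+1}$. The \emph{margin} of $\theta$ at rate $\rho$ is
\[
r_\theta(\rho)=\inf_{\|\by\|=1}\|\G^*\by\|\in[0,\rho].
\]
It is an analogue, for systems with inputs, of the stability radius \cite{hinrichsen}.

\begin{mylem}\label{lem:margin}
The margin has the following properties.
\begin{enumerate}[(i)]
\item If $0<r\le r_\theta(\rho)$ and $\|\bv\|_\rho<\infty$, there is $\by$ with $Ey_0=v_0$, $Ey_{k+1}=\theta(k)y_k+v_{k+1}$ and $\|\by\|_\rho\le(\rho/r)\|\bv\|_\rho$.
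\item $|r_\theta(\rho)-r_{\theta'}(\rho')|\le|\rho-\rho'|+\sup_k\|\theta(k)-\theta'(k)\|$.
\item Suppose that, for every time $j$ and state $\xi$, some trajectory starting from $\xi$ at time $j$ satisfies $\|z_{j+k}\|\le b_k\|\xi\|$ for all $k\ge0$. Then $r_\theta(\rho)\ge\rho/\sum_kb_k\rho^{-k}$.
\end{enumerate}
\end{mylem}
\begin{proof}
For (i), $\G\G^*\succeq r^2I$, so $\G^*(\G\G^*)^{-1}$ is a right inverse of $\G$ with norm at most $1/r$. Apply it to $(\rho^{1-k}v_k)_k$ and multiply the $k$-th entry of the result by $\rho^k$. In (ii), the right-hand side bounds the norm of the difference of the two operators.

For (iii), we may assume that $b=\sum_kb_k\rho^{-k}$ is finite. Given $\bv\in\ell_2$, let $\bz^j$ be the trajectory starting from $v_j/\rho$ at time $j$, and put $z_k=\sum_{j\le k}\rho^{j-k}z_k^j$. Then $\G\bz=\bv$, and Young's convolution inequality gives $\|\bz\|\le(b/\rho)\|\bv\|$. Hence $\|\bv\|^2=\langle\bz,\G^*\bv\rangle\le(b/\rho)\|\bv\|\|\G^*\bv\|$.
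\end{proof}

Let $r(\rho)$ be the infimum of the margins of the periodic sequences $\theta(t+\cdot)$ over $\theta\in\K$ and $t\ge0$. The design consists in choosing $T$, $\K$, $\rho>0$ and $r$ such that
\begin{equation}\label{design}
0<r\le r(\rho),\qquad\lambda:=\rho\Big(1+\frac{q\epsilon_T}{r}\Big)<1.
\end{equation}
This condition involves no common gain and no common Lyapunov function.

\begin{remark}\label{rem:lmi}
By Lemma~\ref{lem:margin}(ii), a lower bound on $r(\rho)$ can be certified on a finite grid of models. For the prior $\Sigma_p=\{[A\ B]:[I\ A\ B]M_p[I\ A\ B]^\top\succeq0\}$ of \cite{xie}, there is also a sufficient SDP test that does not depend on $T$. Suppose that symmetric $H,Y$ and $\tau\ge0$ satisfy
\begin{gather*}
\begin{bmatrix}I-H&I\\I&I+Y\end{bmatrix}\succeq0,\qquad\rho^2H\succeq r^2I,\\
\operatorname{diag}(\rho^2H-r^2I,\,-Y,\,I)\succeq\tau M_p.
\end{gather*}
The first inequality gives $\|a-b\|^2\ge a^\top Ha-b^\top Yb$. For $\theta(k)=[A_k\ B_k]\in\Sigma_p$, it follows that $\|\G^*\by\|^2$ is at least
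\[
\rho^2y_0^\top Hy_0+\sum_ky_{k+1}^\top(\rho^2H-A_kYA_k^\top+B_kB_k^\top)y_{k+1}.
\]
By the other two inequalities, this is at least $r^2\|\by\|^2$. Thus $r\le r(\rho)$.
\end{remark}

\subsection{Adaptive Min-Max MPC}
Given \eqref{design}, we express the remaining uncertainty by the factor
\begin{equation}\label{psi}
\psi_t=\frac{1-\rho}{1-\lambda}\exp\Big(\frac{w_t}{r+q\epsilon_T}\Big)\ge1.
\end{equation}
Let $\bar\psi$ be its value for $w_t=\bar w$, and let $\Gamma=\bar\psi\rho/r$.

Fix a horizon $N\ge1$. Let $\|x\|_{P_t}^2$ be the minimum of $\|\bz\|_\rho^2$ over the trajectories of $\hat\theta_t(t+N+\cdot)$ that start from $x$. It is finite by Lemma~\ref{lem:margin}(i), and $P_t$ is obtained from the periodic Riccati equation for $\hat\theta_t/\rho$. With $\bar z_k=(\bar x_k,\bar u_k)$ and $k\in\mathbb{I}_{[0,N-1]}$, the MPC problem is the second-order cone program
\begin{subequations}\label{mpc}
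\begin{align}
V_t=&\min_{V,\bar x,\bar u}\ V\\
\text{s.t. }&\bar x_0=x_t,\qquad\bar x_{k+1}=\hat\theta_t(t+k)\bar z_k,\\
&\Big(\sum_{k=0}^{N-1}\rho^{-2k}\|\bar z_k\|^2+\rho^{-2N}\|\bar x_N\|_{P_t}^2\Big)^{1/2}\le V,\\
&\|C\bar z_k\|\le1-c(\psi_t-1)V,\label{tight}\\
&c\|\bar x_N\|_{P_t}\le1-c(\psi_t-1)V.
\end{align}
\end{subequations}
We write $U_t=\psi_tV_t$. As shown below, $U_t^2$ bounds the infinite-horizon closed-loop cost for every admissible plant consistent with the data. As in \cite{kothare,xie}, the scheme thus minimizes a bound on a worst-case cost. For fixed $\rho$ and $r$, the tightening vanishes as $w_t$ and $\epsilon_T$ tend to zero.

\begin{algorithm}
\caption{Min-Max MPC with Mean-Width Tightening.}\label{alg}
\begin{algorithmic}[1]
\State Set $t=0$ and $K_0=\K$, and measure $x_0$
\State Compute $\hat\theta_t$ and $\psi_t$ from \eqref{estimate} and \eqref{psi}
\State If \eqref{mpc} is feasible, apply its optimal $\bar u_0$; otherwise apply a backup or exploratory input
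\State Measure $x_{t+1}$ and compute $K_{t+1}$ from \eqref{update}
\State Increase $t$ and return to 2
\end{algorithmic}
\end{algorithm}

\subsection{Closed-loop Guarantees}
We now state the main result.

\begin{mythm}\label{thm:main}
Suppose Assumptions~\ref{as1} and~\ref{as2} and condition \eqref{design} hold. Let \eqref{mpc} be feasible at some time $t_0$, after arbitrary earlier inputs. Then, under Algorithm~\ref{alg} and for all $t\ge t_0$,
\begin{enumerate}[(i)]
\item problem \eqref{mpc} is feasible;
\item $\|z_t\|\le U_t\le\lambda^{t-t_0}U_{t_0}$;
\item the constraint \eqref{constraint} holds;
\item $\sum_{k\ge t}\ell(u_k,x_k)\le U_t^2$.
\end{enumerate}
Moreover, at any time with $c\Gamma\|x_t\|\le1$, problem \eqref{mpc} is feasible and $U_t\le\Gamma\|x_t\|$. Hence Algorithm~\ref{alg} is exponentially stabilizing with rate $\lambda$.
\end{mythm}
\begin{proof}
Part I rewrites \eqref{mpc} in terms of infinite trajectories. Part II constructs a candidate at time $t+1$, and Part III evaluates it.

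\textbf{Part I:} Define the seminorm
\[
\phi(\bz)=\max\Big\{\max_{k<N}\|Cz_k\|,\ c\|\Sh^N\bz\|_\rho\Big\}.
\]
Since $\rho<1$, \eqref{shift} gives $\phi(\Sh\bz)\le\phi(\bz)\le c\|\bz\|_\rho$. Consider a trajectory $\bz$ of $\hat\theta_t(t+\cdot)$ from $x_t$ with
\begin{equation}\label{feas}
\phi(\bz)+c(\psi_t-1)\|\bz\|_\rho\le1.
\end{equation}
By the definition of $P_t$, its truncation is feasible for \eqref{mpc} with $V=\|\bz\|_\rho$. Conversely, the minimizer of \eqref{mpc}, continued by the optimal tail, is a trajectory $\bar\bz$ that satisfies \eqref{feas} and $\|\bar\bz\|_\rho=V_t$.

By Lemma~\ref{lem:margin}(i), some trajectory from $x_t$ has $\|\bz\|_\rho\le(\rho/r)\|x_t\|$. The left-hand side of \eqref{feas} is then at most $c\psi_t\|\bz\|_\rho\le c\Gamma\|x_t\|$. This proves feasibility and $U_t\le\Gamma\|x_t\|$ whenever $c\Gamma\|x_t\|\le1$.

\textbf{Part II:} Let \eqref{mpc} be feasible at time $t$ with optimal trajectory $\bar\bz$, so that $z_t=\bar z_0$. Put
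\begin{align*}
v_0&=x_{t+1}-\hat\theta_t(t)\bar z_0,\\
v_k&=\big(\hat\theta_{t+1}(t+k)-\hat\theta_t(t+k)\big)\bar z_k,\qquad k\ge1.
\end{align*}
Lemma~\ref{lem:est} gives $\|\bv\|_\rho\le e_tV_t$. Let $\by$ be given by Lemma~\ref{lem:margin}(i) for $\bv$ and the sequence $\hat\theta_{t+1}(t+1+\cdot)$, and set $\bz'=\Sh\bar\bz+\by$. Then $Ez'_0=\hat\theta_t(t)\bar z_0+v_0=x_{t+1}$. With $j=t+1+k$,
\[
Ez'_{k+1}=\hat\theta_t(j)\bar z_{k+1}+\hat\theta_{t+1}(j)y_k+v_{k+1}=\hat\theta_{t+1}(j)z'_k.
\]
Thus $\bz'$ is a trajectory of the new model from the new state, and
\begin{equation}\label{cand}
\|\by\|_\rho\le\frac{\rho}{r}e_tV_t,\qquad\|\bz'\|_\rho\le\rho V_t+\|\by\|_\rho.
\end{equation}

\textbf{Part III:} The definition of $e_t$ and $1+a\le e^a$ give
\begin{equation}\label{key}
\rho\Big(1+\frac{e_t}{r}\Big)=\lambda\Big(1+\frac{w_t-w_{t+1}}{r+q\epsilon_T}\Big)\le\lambda\frac{\psi_t}{\psi_{t+1}}.
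\end{equation}
Together with \eqref{cand}, this yields
\begin{equation}\label{decay}
\psi_{t+1}\|\bz'\|_\rho\le\psi_{t+1}\big(\rho V_t+\|\by\|_\rho\big)\le\lambda U_t.
\end{equation}
Let $D=\|\by\|_\rho+(\psi_{t+1}-1)\|\bz'\|_\rho$. Then
\begin{equation}\label{D}
\begin{aligned}
D&\le\psi_{t+1}\big(\rho V_t+\|\by\|_\rho\big)-\rho V_t\\
&\le(\lambda\psi_t-\rho)V_t\le(\psi_t-1)V_t,
\end{aligned}
\end{equation}
where the last step uses $(1-\lambda)\psi_t\ge1-\rho$. Therefore
\begin{equation}\label{rec}
\phi(\bz')+c(\psi_{t+1}-1)\|\bz'\|_\rho\le\phi(\bar\bz)+cD\le1.
\end{equation}
By Part I, problem \eqref{mpc} is feasible at time $t+1$, and \eqref{decay} gives $U_{t+1}\le\lambda U_t$. Since $\|z_t\|\le V_t\le U_t$ and \eqref{tight} holds for $k=0$, statements (i)--(iii) follow by induction.

For (iv), note that $U_{t+1}\le\psi_{t+1}\|\bz'\|_\rho\le\|\Sh\bar\bz\|_\rho+D$. The triangle inequality in $\mathbb{R}^2$, \eqref{shift} and \eqref{D} give
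\begin{align*}
\big(\|z_t\|^2+U_{t+1}^2\big)^{1/2}&\le\big(\|\bar z_0\|^2+\|\Sh\bar\bz\|_\rho^2\big)^{1/2}+D\\
&\le V_t+D\le U_t.
\end{align*}
Squaring and summing proves (iv).
\end{proof}

Under \eqref{design}, Theorem~\ref{thm:main} supplies the guarantee that is missing in \cite[Remark~11]{xie}. Informative exploratory inputs reduce $w_t$ and hence the tightening, and a single successful feasibility check certifies the entire future.

The hypothesis of \cite{xie} does not imply \eqref{design}, because it permits arbitrary variation. The two designs can, however, be combined. We recall from \cite[Theorem~3 and its proof]{xie} that, if the initial SDP of that paper is feasible at $x_0$, its controller satisfies \eqref{constraint} and $\|z_t\|\le M_p\sigma_p^t\|x_0\|$, where $M_p$ and $\sigma_p<1$ do not depend on the admissible sequence.

\begin{mycor}\label{cor:backup}
In the setting of \cite{xie}, let the initial SDP be feasible at $x_0$, and let \eqref{design} hold. With the controller of \cite{xie} as the backup, Algorithm~\ref{alg} satisfies \eqref{constraint} and $\|z_t\|\le M\lambda^t\|x_0\|$ for all $t\ge0$, where $M$ does not depend on the admissible sequence.
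\end{mycor}
\begin{proof}
The backup reaches $c\Gamma\|x_t\|\le1$ within a uniformly bounded time. Hence the first time $t_0$ at which \eqref{mpc} is feasible is uniformly bounded. In \cite{xie}, $\epsilon_T>0$, so $\lambda>\rho$. By \eqref{psi} and \eqref{tight}, $cU_{t_0}\le\frac{1-\rho}{\lambda-\rho}$. This gives $U_{t_0}\le\frac{1-\rho}{\lambda-\rho}\Gamma\|x_{t_0}\|$ if $c\Gamma\|x_{t_0}\|>1$, and otherwise $U_{t_0}\le\Gamma\|x_{t_0}\|$. Now apply Theorem~\ref{thm:main}.
\end{proof}

If no design has $\lambda<\sigma_p$, one keeps the backup permanently. No initial state and no guaranteed rate of \cite[Theorem~3]{xie} is therefore lost.

\begin{remark}\label{rem:comp}
The theorems assume that \eqref{estimate} is evaluated exactly. The proof of Theorem~\ref{thm:main} uses only \eqref{est}, $\hat\theta_t\in\K$, and that $w_t$ is nonnegative and bounded. Errors of size $\eta$ in $\hat\theta_t$ and $w_t$ that preserve the latter properties are covered by replacing $q\epsilon_T$ with $q\epsilon_T+4\eta$ in $e_t$, \eqref{design} and \eqref{psi}. If $\K$ is described by linear matrix inequalities, each sample of $g$ costs one SDP, and the guarantees hold on the event that the sample averages have accuracy $\eta$.

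To bound the memory, one can reset $K_t$ to $\K$ every $J$ steps. By Lemma~\ref{lem:steiner}, a reset changes both $s$ and $W$ by at most $W(\K)$. Thus \eqref{est} persists if $2W(\K)(t\bmod J)/J$ is added to $w_t$ and $2W(\K)/J$ is added to $q\epsilon_T$ in the same three places.
\end{remark}

\section{Necessity and Optimality}\label{sec:5}
This section compares the scheme with arbitrary controllers, first in terms of stabilization and then in terms of speed.

\subsection{Existence of a Design}
Let $r_a$ be the infimum of $r_\theta(1)$ over all admissible sequences $\theta$. This number measures how well the plant can be stabilized when its matrices are known in advance.

\begin{mythm}\label{thm:nec}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{enumerate}[(i)]
\item If some controller is exponentially stabilizing, then $r_a>0$.
\item Condition \eqref{design} can be met if $4q\epsilon_T<r(1)^2$.
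\item Condition \eqref{design} can be met with $\K=\K^\circ$ if $21q\epsilon_T<r_a^2$.
\end{enumerate}
In particular, if $\inf_i\epsilon_i=0$, the following are equivalent: some controller is exponentially stabilizing; $r_a>0$; some design satisfies \eqref{design}.
\end{mythm}
\begin{proof}
\textbf{Part I:} For (i), apply the controller to the left shifts of an admissible sequence and rescale the trajectories. Lemma~\ref{lem:margin}(iii) with $b_k=M\sigma^k$ gives $r_a\ge(1-\sigma)/M$.

For (ii), take $r=r(1)/2$ and $\rho=1-r$. Lemma~\ref{lem:margin}(ii) gives $r(\rho)\ge r$, and $q\epsilon_T<r^2$ gives $\lambda<(1-r)(1+r)<1$.

\textbf{Part II:} For (iii), the difficulty is that a periodically extended model need not be admissible. It is, however, close to an admissible sequence on short intervals. We exploit this by a standard localization argument for band operators, cf.\ \cite{chandler}.

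Fix $\theta\in\K^\circ$, $t\ge0$ and an integer $J\ge1$. Let $\G$ belong to $\theta(t+\cdot)$ and $\rho=1$, and let $(\Theta_k)$ be an admissible sequence that begins with the $T$ entries of $\theta$. Suppose first that $\by$ is supported in $\mathbb{I}_{[a,a+J-1]}$, and put $b=(t+a)\bmod T$. Then
\[
\|\theta(b+k)-\Theta_{b+k}\|\le\epsilon_T\lfloor(b+k)/T\rfloor\le\epsilon_Tk.
\]
Discard the entries of $\G^*\by$ with index below $a$, and compare the rest with the operator of the admissible sequence $(\Theta_{b+k})_k$. Only $k<J$ contributes, so
\begin{equation}\label{local}
\|\G^*\by\|\ge(r_a-\epsilon_TJ)\|\by\|.
\end{equation}

Now let $\by\in\ell_2$ be arbitrary. Define $\chi(i)=\sqrt{2/(J+1)}\sin\frac{\pi i}{J+1}$ for $i\in\mathbb{I}_{[1,J]}$, and $\chi(i)=0$ for other integers. Then $\sum_i\chi(i)^2=1$ and
\[
\sum_i\big(\chi(i+1)-\chi(i)\big)^2=2-2\cos\frac{\pi}{J+1}\le\frac{\pi^2}{(J+1)^2}.
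\]
The sequences $y_k^j=\chi(k-j)y_k$, $j\in\mathbb{Z}$, satisfy \eqref{local}, $\sum_j\|\by^j\|^2=\|\by\|^2$, and
\begin{align*}
(\G^*\by^j)_k={}&\chi(k+1-j)(\G^*\by)_k\\
&+\big(\chi(k-j)-\chi(k+1-j)\big)E^\top y_k.
\end{align*}
The triangle inequality in $\ell_2$ over the pairs $(j,k)$ gives
\[
(r_a-\epsilon_TJ)\|\by\|\le\|\G^*\by\|+\frac{\pi}{J+1}\|\by\|.
\]
Since $r_a\le1$, we have $\epsilon_T<1$. Take $J=\lfloor\sqrt{\pi/\epsilon_T}\rfloor$, or let $J\to\infty$ if $\epsilon_T=0$. Using $q\ge2$, we obtain
\[
r(1)\ge r_a-2\sqrt{\pi\epsilon_T}>(\sqrt{21q}-2\sqrt\pi)\sqrt{\epsilon_T}\ge2\sqrt{q\epsilon_T},
\]
and (ii) applies. The final equivalence follows from (i), (iii) and Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
The constant in (iii) does not depend on $T$, and no bound on consecutive matrices needs to be small. The plant may thus vary rapidly at all times, which the slow-variation results \cite{kreisselmeier,shahab,yu} do not allow. The set $\K^\circ$ need not have a finite description. A larger, finitely described set can be used whenever it satisfies (ii).
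\end{remark}

\subsection{Optimality of the Convergence Rate}
Let $\rho^\star$ be the infimum of all $\sigma>0$ for which there are a controller and an initial state $x_0\ne0$ such that $\sigma^{-t}\|z_t\|$ is bounded along each admissible sequence. This benchmark ignores the constraints and allows any transient. Let
\[
\lambda^\star=\inf\Big\{\rho\Big(1+\frac{q\epsilon_T}{r(\rho)}\Big):\ T\ge1,\ \rho>0,\ r(\rho)>0\Big\},
\]
where $\K=(\Sigma_p)^T$. By Theorem~\ref{thm:main}, Algorithm~\ref{alg} attains every rate in $(\lambda^\star,1)$. Hence $\rho^\star\le\lambda^\star$ if $\lambda^\star<1$. The next lemma is the basis for the reverse comparison.

\begin{mylem}\label{lem:adv}
Suppose that every sequence in a ball $\Theta_c+\delta\B$, $\delta>0$, is admissible, and let $\sigma>\rho^\star$. Then, from every state $\xi$, the constant system $\Theta_c$ has a trajectory with
\begin{equation}\label{adv}
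\|z_k\|\le\sigma^{k+1}\|\xi\|/\delta,\qquad k\ge0.
\end{equation}
Consequently, $r_{\Theta_c}(\rho)\ge\delta(\rho/\sigma-1)$ for all $\rho>\sigma$.
\end{mylem}
\begin{proof}
Let $\mathcal X$ be the set of initial states of trajectories of $\Theta_c$ with $\|z_k\|\le\sigma^k$ for all $k$. It is convex, symmetric and compact. We must show that $(\delta/\sigma)\B\subseteq\mathcal X$. Otherwise, since $\mathcal X$ is closed, there are a unit vector $\xi$ and $\vartheta>1$ with $\delta\xi\notin\vartheta\sigma\mathcal X$.

Take any controller and any $x_0\ne0$. At a time $t$ with $z_t\ne0$, the two matrices $\Theta_c\pm\delta\xi z_t^\top/\|z_t\|$ produce the states $\Theta_cz_t\pm\delta\|z_t\|\xi$. At least one of these lies outside $\vartheta\sigma\|z_t\|\mathcal X$, because half their difference does. Choose the corresponding matrix as $\Theta_t$, and continue with $\Theta_c$. By the definition of $\mathcal X$, there is a time $t'>t$ with
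\[
\sigma^{-t'}\|z_{t'}\|>\vartheta\sigma^{-t}\|z_t\|.
\]
By causality, $z_{t'}$ does not depend on $\Theta_{t'}$, so the step can be repeated at $t'$. Starting at $t=0$, we obtain an admissible sequence along which $\sigma^{-t}\|z_t\|$ is unbounded. This contradicts $\sigma>\rho^\star$ and proves \eqref{adv}. The bound on the margin follows from Lemma~\ref{lem:margin}(iii).
\end{proof}

\begin{mythm}\label{thm:rate}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{enumerate}[(i)]
\item Let $\bar\Theta+\alpha\B\subseteq\Sigma_p\subseteq\bar\Theta+\kappa\alpha\B$ and $2\delta\B\subseteq\Pi_i$ for all $i$, with $0<\delta\le\alpha$. Then
\[
\lambda^\star\le\Big(\sqrt{1+\kappa}+\sqrt{q\epsilon_1/\delta}\Big)^2\rho^\star.
\]
In particular, if $\Sigma_p=\bar\Theta+\alpha\B$ and $\Pi_i=\beta i\B$ with $0<\beta\le2\alpha$, then
\begin{equation}\label{ratio}
\lambda^\star\le6n(n+m)\rho^\star.
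\end{equation}
\item Let $\Pi_i=L_i\B$ and $L=\inf_iL_i<1$. Suppose that the $\nu$-step reachability matrix of every sequence in $\Sigma_p$ has rank $n$, and that some interior point of $\Sigma_p$ is not null controllable in $\nu-1$ steps. Then there are $c_1,c_2>0$, depending only on $\Sigma_p$, with
\[
c_1L^{1/\nu}\le\rho^\star,\qquad\lambda^\star\le c_2L^{1/\nu}.
\]
Hence both rates are of exact order $L^{1/\nu}$ as $L\to0$.
\end{enumerate}
\end{mythm}
\begin{proof}
\textbf{Part I:} For (i), take $T=1$ and $\sigma>\rho^\star$. Given $\Theta\in\Sigma_p$, put $\Theta_c=\Theta+(\delta/\alpha)(\bar\Theta-\Theta)$. Then $\|\Theta-\Theta_c\|\le\kappa\delta$, and $\Theta_c+\delta\B\subseteq\Sigma_p$ by convexity. Every sequence in this ball is admissible. Lemmas~\ref{lem:adv} and~\ref{lem:margin}(ii) give
\[
r(\rho)\ge\delta(\rho/\sigma-1-\kappa),\qquad\rho>\sigma.
\]
Let $a=1+\kappa$, $b=q\epsilon_1/\delta$ and $\rho=\sigma(a+\sqrt{ab})$. Then $r(\rho)\ge\delta\sqrt{ab}$, and
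\[
\lambda^\star\le\sigma(a+\sqrt{ab})(1+\sqrt{b/a})=\sigma(\sqrt a+\sqrt b)^2.
\]
Let $\sigma$ decrease to $\rho^\star$. For \eqref{ratio}, take $\kappa=1$ and $\delta=\beta/2$, and note that $2(1+\sqrt q)^2\le6q$ for $q\ge2$.

\textbf{Part II:} For (ii), compactness of $(\Sigma_p)^\nu$ and the rank condition give a constant $M$ with the following property. Along every sequence in $\Sigma_p$, every state $\xi$ can be steered to zero in $\nu$ steps with $\|z_k\|\le M\|\xi\|$. By Lemma~\ref{lem:margin}(iii), $r(\rho)\ge\rho^\nu/(M\nu)$ for all $\rho\le1$ and all $T$. Given $\rho\in(L^{1/\nu},1)$, choose $T$ with $\epsilon_T\le\rho^\nu$. Then $\lambda^\star\le(1+qM\nu)\rho$, which proves the upper bound.

For the lower bound, let $L>0$. Let $\Theta_c$ be the interior point in the hypothesis, and choose $\alpha_c\in(0,1/2]$ with $\Theta_c+\alpha_c\B\subseteq\Sigma_p$. For some unit vector $\xi$, the affine space of states reachable from $\xi$ in $\nu-1$ steps has distance $d>0$ from the origin. Lemma~\ref{lem:adv} applies with $\delta=\alpha_cL$. For $k=\nu-1$, \eqref{adv} gives $\sigma^\nu\ge d\alpha_cL$ for every $\sigma>\rho^\star$.
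\end{proof}

\begin{remark}
The factor in \eqref{ratio} does not depend on the nominal plant, on its controllability, or on $\alpha$ and $\beta$. The value $\beta=2\alpha$ already allows arbitrary variation. The conditions on $\Sigma_p$ in (ii) hold, for example, for every sufficiently small ball around a pair with invertible $\bar A$ and controllability index $\nu$. The decay estimate of \cite[Theorem~3]{xie} does not involve the sets $\Pi_i$. It therefore also applies to arbitrary variation, where \eqref{adv} with $k=0$ forces a rate of at least the radius $\alpha$ of the ball. In contrast, the rate in (ii) tends to zero with $L$.
\end{remark}

\section{Adaptive Min-Max MPC for Noisy Systems}\label{sec:6}
We now turn to the plant $x_{t+1}=\Theta_tz_t+\omega_t$.

\begin{assum}\label{as3}
The noise $\omega_t$ lies in a known compact convex set $\Omega\subseteq\bar\omega\B$.
\end{assum}

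Algorithm~\ref{alg} is changed in two places. In \eqref{update1}, we require $x_{t+1}-\theta(t)z_t\in\Omega$. In \eqref{psi}, and hence in $\Gamma$, we replace $1-\lambda$ by $1-\mu$ for a fixed $\mu\in(\lambda,1)$.

\begin{mythm}\label{thm:noise}
Suppose Assumptions~\ref{as1}--\ref{as3} and \eqref{design} hold, and $c\mu\Gamma\bar\omega\le\mu-\lambda$. Let \eqref{mpc} be feasible at time $t_0$, which is the case if $c\Gamma\|x_{t_0}\|\le1$. Then, under the modified algorithm and for all $t\ge t_0$, problem \eqref{mpc} is feasible, the constraint \eqref{constraint} holds, and
\[
\|z_t\|\le U_t\le\lambda^{t-t_0}U_{t_0}+\frac{\Gamma\bar\omega}{1-\lambda}.
\]
\end{mythm}
\begin{proof}
The sets $K_t$ and $K_t^+$ still contain the true block. The proof of Lemma~\ref{lem:est} gives \eqref{est} with $\bar\omega$ added to the second bound. In the proof of Theorem~\ref{thm:main}, we thus have $\|\by\|_\rho\le(\rho/r)(e_tV_t+\bar\omega)$, while Part I and \eqref{key} are unchanged. Therefore
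\begin{equation}\label{noisy}
\psi_{t+1}\|\bz'\|_\rho\le\psi_{t+1}\big(\rho V_t+\|\by\|_\rho\big)\le\lambda U_t+\Gamma\bar\omega.
\end{equation}
It remains to check that $\bz'$ is feasible.

\textbf{Case I} ($\Gamma\bar\omega\le(\mu-\lambda)U_t$): The right-hand side of \eqref{noisy} is at most $\mu U_t$. Since $(1-\mu)\psi_t\ge1-\rho$, inequality \eqref{D} holds with $\mu$ in place of $\lambda$, and \eqref{rec} follows.

\textbf{Case II} ($\Gamma\bar\omega>(\mu-\lambda)U_t$): By \eqref{noisy},
\[
\phi(\bz')+c(\psi_{t+1}-1)\|\bz'\|_\rho\le c\psi_{t+1}\|\bz'\|_\rho\le\frac{c\mu\Gamma\bar\omega}{\mu-\lambda}\le1.
\]
In both cases, \eqref{mpc} is feasible at time $t+1$ and $U_{t+1}\le\lambda U_t+\Gamma\bar\omega$. Induction completes the proof.
\end{proof}

\begin{remark}
Unlike \cite[Theorem~5]{xie}, this result needs neither a common gain nor a lower bound on the initial state. Where both theorems apply, we do not claim that our ultimate bound is smaller.
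\end{remark}

\section{Examples}\label{sec:7}
Two analytical examples show the reach and the limits of the results.

\subsection{Lipschitz Variation}
We show that the exponent in Theorem~\ref{thm:nec}(ii) is sharp. Let $n=2$, $m=1$, $T=1$ and $\Pi_i=h^2i\B$. Let $\Sigma_p$ consist of the pairs with $B=0$ and
\[
A(a)=(1-h\zeta)I+h\begin{bmatrix}0&1\\-1-a&0\end{bmatrix},\qquad|a|\le\tfrac12.
\]
The matrix $A(a)$ multiplies the norm $((1+a)x_1^2+x_2^2)^{1/2}$ by $((1-h\zeta)^2+h^2(1+a))^{1/2}$. For fixed $\zeta>0$ and small $h>0$, this gives $\|A(a)^k\|\le\sqrt2(1-h\zeta/2)^k$. By Lemma~\ref{lem:margin}(iii), $r(1)\ge h\zeta/3$.

The choice $a_t=\frac12\cos(2ht)$ is admissible. The Mathieu equation $\ddot y+(1+\frac12\cos2\tau)y=0$ lies in the first instability region \cite{mclachlan}, so its monodromy matrix $\Phi$ over $[0,\pi]$ has spectral radius greater than one. Fix $\zeta$ so small that the same holds for $e^{-\zeta\pi}\Phi$. For $h=\pi/J$, the product $A(a_{J-1})\cdots A(a_0)$ is an Euler approximation that converges to $e^{-\zeta\pi}\Phi$ as $J\to\infty$.

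For large $J$, no controller is therefore stabilizing, although $\epsilon_1\le9r(1)^2/\zeta^2$. Theorems~\ref{thm:main} and~\ref{thm:nec}(ii) then give $r(1)\le2\sqrt q\,h\to0$. Hence no condition $\epsilon_1\le c_0r(1)^s$ with $c_0>0$ and $s<2$ is sufficient for stabilization.

\subsection{Nearly Periodic System}
Let $n=m$, $\Sigma_p=[0\ \ 4I]+2\B$, $\Pi_T=\epsilon\B$, and $\Pi_i=4\B$ for $i\ne T$. The matrices may then jump across the whole prior set at every step. No gain $F$ makes both $4F+2I$ and $4F-2I$ Schur stable, since their traces differ by $4n$. The initial SDP of \cite{xie} is thus infeasible at every state.

On $\Sigma_p$, we have $\|B^{-1}A\|\le1$. Lemma~\ref{lem:margin}(iii) with $u=-B^{-1}Ax$ gives $r(\rho)\ge\rho/\sqrt2$. If $2\sqrt2\,n^2\epsilon<1$, Theorem~\ref{thm:main} applies for every $T$ and every sufficiently small $\rho$, with
\[
\lambda=\rho+2\sqrt2\,n^2\epsilon.
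\]
The transient cannot be uniform in $T$. The first $T$ matrices are arbitrary, so they can enforce $\|x_T\|\ge2^T\|x_0\|$ against any controller.

\section{Conclusion}\label{sec:8}
We have shown that adaptive min-max MPC can be recursively feasible and exponentially stabilizing under hard constraints without a common gain, provided that the variation over one lag is small relative to the stabilizability margin. When the variation bounds have infimum zero, our design condition is also necessary. For a norm-ball prior with Lipschitz variation, the rate bound is optimal up to the factor $6n(n+m)$. For general norm bounds and uniform controllability, it has the optimal order.

Three limitations remain. The constant $\Gamma$ is exponential in $\bar w/(r+q\epsilon_T)$, so the neighborhood certified before any data arrive can be very small, and a fast rate may take effect late. Evaluating the Steiner point costs more than the single SDP per step of \cite{xie}, and we have not studied it numerically. Finally, we do not know whether the factor $n(n+m)$ can be reduced, or whether \eqref{ratio} extends to arbitrary variation bounds.

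\end{document}
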